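# Limits of Stable Cost Allocation in Economic Lot-Sizing Games with Perishable Stock or Non-Uniform Holding Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhang proved that the economic lot-sizing (ELS) game with concave ordering cost has a non-empty core when stock does not age and all retailers have the same linear inventory costs. We ask what fraction of the total cost can still be allocated, with no coalition overcharged, when these assumptions are relaxed. Inventory costs remain linear in quantity, and loss rates and unit inventory costs are non-decreasing in age.

For a perishable product with parameters common to all retailers, the worst-case fraction is exactly 1/2. The bound is tight for every Weibull or gamma survival curve with shape parameter above one.

When each retailer carries its own stock at its own cost and nothing spoils, the fraction lies between 1/4 and 0.584. With $k$ classes of retailers that may also differ in spoilage, it is $(1+o(1))/\ln k$. One linear program, solvable in polynomial time, attains all three guarantees.

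## 1 Introduction

The economic lot-sizing (ELS) model describes a retailer who must meet known demands over a finite horizon. Ordering is subject to economies of scale, while holding stock and backlogging demand are costly. In the perishable version, due to Hsu [8, 9], part of the stock is lost in each period, and both losses and inventory costs grow with age.

Retailers who buy from one supplier can save by ordering together, and must then divide the cost. This defines the ELS game. A division is in the core if no group of retailers pays more than it would on its own.

Van den Heuvel et al. [16] proved that the core is non-empty for fixed-plus-linear ordering costs without backlogging. Chen and Zhang [2] extended this to concave ordering costs and backlogging, and computed a core allocation by linear programming (LP) duality. Later work gave a combinatorial algorithm [4] and a dynamic allocation [15]. Chen and Zhang close by asking whether their assumptions on inventory costs, including uniformity across retailers, can be relaxed.

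In this paper, we show how much of their theorem survives aging and non-uniformity. The core can be empty, so we measure the fraction of the total cost that can always be allocated without overcharging any coalition. The model is given in Section 2.

| Inventory model | Worst-case fraction | Source |
|---|---|---|
| Common parameters, no aging | $1$ | [2] |
| Common parameters, aging | exactly $1/2$ | Theorems 1 and 2 |
| Retailer-specific costs, no spoilage | between $1/4$ and $0.584$ | Theorems 3 and 4 |
| $k$ classes with their own costs and spoilage | $(1+o(1))/\ln k$ | Theorem 5 |

Our allocations come from LP duality, as in Owen [13] and [2]. We split a multiple of a fractional solution into ordering plans, an idea also used in [16]. The splitting draws on geometric coloring. Theorem 1 rests on a form of the coloring theorem for half-planes and pseudo-half-planes [14, 10], which we prove directly. Theorem 3 uses a theorem of Asinowski et al. [1]. Our examples realize hitting set problems as ELS games. The one behind Theorem 4 refines a construction in [1] and raises the coloring lower bound of that paper from 1.677 to 1.712.

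The perishable case also marks a limit of the duality approach. Chen and Zhang use an exact LP in which some optimal dual solutions fail to give core allocations while others succeed. With aging, this LP remains exact, yet no allocation of any kind can guarantee more than half of the cost.

Other variants of the game have been studied. Guardiola et al. [7] prove that the core is non-empty under heterogeneous costs if each coalition may use the lowest costs of any member. Here each retailer bears its own costs. Zeng et al. [18] report a non-empty core for an ELS game with perishable inventory. We know that work only through its description in [7], and Example 1 shows that such a statement needs assumptions beyond ours. Goemans and Skutella [6] relate cores to integrality gaps in facility location. Approximation algorithms for joint replenishment with special submodular ordering costs [3, 11] are the closest optimization results to Theorem 3.

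## 2 Preliminaries

### 2.1 Cooperative Games

A cost game $(N,F)$ consists of players $N=\{1,\dots,n\}$ and a cost $F(S)$ for each coalition $S\subseteq N$. For $l\in\mathbb R^N$, write $l(S)=\sum_{i\in S}l_i$.

**Definition 1.** *A vector $l$ is* stable *if $l(S)\le F(S)$ for all $S\subseteq N$. It is in the* $\alpha$-core *if it is stable and $l(N)\ge\alpha F(N)$.*

The core is the 1-core.

### 2.2 The Economic Lot-Sizing Problem with Aging

There are $T$ periods. Ordering $z$ units in period $t$ costs $c_t(z)$, where $c_t$ is concave and non-decreasing on $[0,\infty)$ and $c_t(0)=0$. We speak of *setup cost* $K_t$ and *unit price* $\gamma_t$ when $c_t(z)=K_t+\gamma_tz$ for $z>0$.

For $t\le s$, a retailer has the following inventory parameters:

- $\theta_{ts}\in[0,1)$: the fraction of stock ordered in period $t$ that is lost between periods $s$ and $s+1$;
- $h^+_{ts}\in[0,\infty]$: the unit cost of holding that stock at the end of period $s$;
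- $h^-_{ts}\in[0,\infty]$: the unit cost of having demand of period $t$ still backlogged at the end of period $s$.

Infinite costs express a shelf life or a ban on backlogging. The following assumption holds throughout. It says that older stock and older backlogs are never cheaper.

**Assumption 1.** *For each retailer and each $s$, the parameters $\theta_{ts}$, $h^+_{ts}$ and $h^-_{ts}$ are non-increasing in $t$.*

Delivering one unit in period $\tau$ from an order in period $t$ requires buying $a_{t\tau}$ units and paying inventory cost $h_{t\tau}$. For $t\le\tau$,

$$a_{t\tau}=\prod_{s=t}^{\tau-1}\frac1{1-\theta_{ts}},\qquad h_{t\tau}=\sum_{s=t}^{\tau-1}h^+_{ts}\prod_{s'=s}^{\tau-1}\frac1{1-\theta_{ts'}}.$$

For $t>\tau$, we have $a_{t\tau}=1$ and $h_{t\tau}=\sum_{s=\tau}^{t-1}h^-_{\tau s}$.

### 2.3 The Economic Lot-Sizing Game

A *demand point* $j$ consists of a retailer and a period $\tau$ in which it has demand $d_j>0$. Using that retailer's parameters, put $w_{tj}=d_ja_{t\tau}$ and $H_{tj}=d_jh_{t\tau}$. Let $J_S$ be the set of demand points of coalition $S$, and assume $J=J_N\ne\emptyset$. Then

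$$F(S)=\min\Big\{\sum_t\Big[c_t\Big(\sum_{j\in J_S}w_{tj}x_{tj}\Big)+\sum_{j\in J_S}H_{tj}x_{tj}\Big]\ :\ x\ge0,\ \sum_tx_{tj}=1\ \ \forall j\in J_S\Big\}.$$

By concavity, some optimal plan serves each demand point from a single period.

Retailers with identical inventory parameters form a *class*. With one class, the model is equivalent to pooling stock in a central warehouse. With several, orders are joint but each retailer carries its own stock. The game of [2] has one class, no losses, and $h^\pm_{ts}$ independent of $t$.

In statements about running time, all finite data are rational, and each $c_t$ returns rational values at rational points in polynomial time.

### 2.4 Emptiness of the Core

Either relaxation can empty the core. In both examples below, $\theta=0$ and backlogging is not allowed.

**Example 1 (a common shelf life).** Let $T=4$. Stock ordered in period $t$ can be used in periods $t,t+1,t+2$ at no holding cost. Every setup cost is 4, and the unit prices are $(0,1,0,1)$. Three retailers have demands

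$$(0,1,0,0),\qquad(0,0,2,0),\qquad(0,0,0,1).$$

Single orders in periods 1, 2 and 3 give $F(\{1,2\})\le4$, $F(\{1,3\})\le6$ and $F(\{2,3\})\le4$. Hence every stable $l$ has $l(N)\le7$. A single order for $N$ must be placed in period 2 and costs 8, and two orders cost at least 8. So the core is empty.

**Example 2 (two constant holding rates).** Let $T=3$, with setup costs 6 and unit prices $(0,1,0)$. Three retailers each need one unit, in periods 2, 3 and 3. Their holding rates are 0, 0 and 3. Then $F(\{1,2\})\le6$, $F(\{1,3\})\le11$ and $F(\{2,3\})\le6$, so every stable $l$ has $l(N)\le11.5$. Each feasible single order for $N$ costs 12, and two orders cost at least 12. Again the core is empty.

## 3 Computing a Stable Allocation

This section defines our allocation and gives two tools, one for proving guarantees and one for building examples.

For a period $t$ and a non-empty set $B\subseteq J$, let

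$$C(t,B)=c_t\Big(\sum_{j\in B}w_{tj}\Big)+\sum_{j\in B}H_{tj}.$$

Omitting pairs of infinite cost, consider the LP

$$L=\min\Big\{\sum_{t,B}C(t,B)\,y_{tB}\ :\ y\ge0,\ \sum_t\sum_{B\ni j}y_{tB}=1\ \ \forall j\in J\Big\}\tag{1}$$

and its dual

$$L=\max\Big\{\sum_{j\in J}b_j\ :\ \sum_{j\in B}b_j\le C(t,B)\ \ \forall t,B\Big\}.\tag{2}$$

At every $z>0$, the function $c_t$ has a supporting line $K+\gamma z$ with $K,\gamma\ge0$. This line touches $c_t$ at that point and is an upper bound for it on $[0,\infty)$.

**Lemma 1.** *A stable vector $l$ with $l(N)=L$ can be computed in polynomial time.*

*Proof.* Let $b$ be optimal for (2), and let $l_i$ be the sum of $b_j$ over the demand points of retailer $i$. Adding the constraints of (2) over the orders of an optimal plan for $S$ gives $l(S)\le F(S)$.

By the ellipsoid method [5], it remains to separate the constraints of (2). Suppose $(t,B)$ is violated, and let $K+\gamma z$ support $c_t$ at $\sum_{j\in B}w_{tj}$. Put $B'=\{j:b_j-H_{tj}>\gamma w_{tj}\}$. Then

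$$\sum_{j\in B'}(b_j-H_{tj}-\gamma w_{tj})\ \ge\ \sum_{j\in B}(b_j-H_{tj}-\gamma w_{tj})\ >\ K,$$

so $(t,B')$ is violated too. It therefore suffices, for each $t$, to sort the demand points by decreasing $(b_j-H_{tj})/w_{tj}$ and test every prefix. □

Thus each guarantee reduces to bounding $F(N)$ by a multiple of $L$. In proving such bounds, we may assume that all parameters are finite. Both quantities are minima over finitely many vertices, at least one of which has finite cost. Replacing $\infty$ by a sufficiently large constant therefore changes neither, and it preserves Assumption 1.

An *offer* is a triple $f=(t_f,K_f,\gamma_f)$ with $K_f,\gamma_f\ge0$ and $c_{t_f}(z)\le K_f+\gamma_fz$ for all $z\ge0$. Its *price* for demand point $j$ is $p_{fj}=\gamma_fw_{t_fj}+H_{t_fj}$. Each $c_t$ is subadditive, so every non-empty collection $X$ of offers satisfies

$$F(N)\le\sum_{f\in X}K_f+\sum_{j\in J}\min_{f\in X}p_{fj}.\tag{3}$$

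**Lemma 2.** *There is a positive integer $m_0$ such that, for every positive multiple $m$ of $m_0$, some finite list $\Phi$ of at least $m$ offers satisfies*

$$\sum_{f\in\Phi}K_f+\sum_{j\in J}P_j\le mL,\tag{4}$$

*where $P_j$ is the sum of the $m$ smallest prices $p_{fj}$, $f\in\Phi$.*

*Proof.* Take an optimal vertex $y$ of (1). It is rational, and we let $m_0$ be a common denominator. For each $(t,B)$, put into $\Phi$ exactly $my_{tB}$ copies of the offer given by a supporting line of $c_t$ at $\sum_{j\in B}w_{tj}$. Copies count as different offers.

Each copy $f$ satisfies $K_f+\sum_{j\in B}p_{fj}=C(t,B)$. Each $j$ lies in the set $B$ of exactly $m$ offers. Summing over $\Phi$ gives (4). □

**Lemma 3.** *Consider a game with setup costs $K_t$ and unit prices $\gamma_t$ in which each retailer $i$ has one demand point, also denoted $i$. Let $R_1,\dots,R_n$ be sets of exactly $z\ge1$ periods, and let $W$ be the least total setup cost of a set of periods meeting them all. Suppose that $\gamma_tw_{ti}+H_{ti}$ is at most $\epsilon$ for $t\in R_i$ and at least $W$ otherwise. Then $F(N)\ge W$, and every stable $l$ satisfies*

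$$l(N)\le\frac1z\sum_{t\in\bigcup_iR_i}K_t+n\epsilon.$$

*Proof.* Take an optimal plan for $N$ that serves each retailer from one period. Either it serves some $i$ from outside $R_i$, or its ordering periods meet every $R_i$. In both cases it costs at least $W$.

For $t\in\bigcup_iR_i$, let $S_t=\{i:t\in R_i\}$. Stability gives $l(S_t)\le K_t+\epsilon|S_t|$. Now sum over $t$, noting that each retailer lies in exactly $z$ of these coalitions. □

## 4 Games with a Common Perishable Product

In this section all retailers belong to one class. We first show that two offers change places at most once as time passes, and deduce that half of the cost can be allocated. We then show that this is best possible.

Fix a list $\Phi$ of offers, numbered so that $f<g$ implies $t_f\le t_g$. Let $\pi_f(\tau)=\gamma_fa_{t_f\tau}+h_{t_f\tau}$. A demand point $j$ in period $\tau$ then has $p_{fj}=d_j\pi_f(\tau)$.

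**Lemma 4.** *If $f<g$, $\tau<T$ and $\pi_g(\tau)<\pi_f(\tau)$, then $\pi_g(\tau+1)<\pi_f(\tau+1)$.*

*Proof.* If $\tau\ge t_g$, then

$$\pi_f(\tau+1)=\frac{\pi_f(\tau)+h^+_{t_f\tau}}{1-\theta_{t_f\tau}}>\frac{\pi_g(\tau)+h^+_{t_g\tau}}{1-\theta_{t_g\tau}}=\pi_g(\tau+1)$$

by Assumption 1. If $t_f\le\tau<t_g$, then $\pi_f(\tau+1)\ge\pi_f(\tau)$ and $\pi_g(\tau+1)\le\pi_g(\tau)$. Finally, on the periods $\tau\le t_f$, the difference

$$\pi_g(\tau)-\pi_f(\tau)=\gamma_g-\gamma_f+\sum_{s=t_f}^{t_g-1}h^-_{\tau s}$$

is non-increasing in $\tau$. This covers the case $\tau<t_f$. □

In each period $\tau$, rank the offers by increasing $\pi_f(\tau)$, breaking ties in favor of the lower number.

**Lemma 5.** *Let $r\ge2$ and $q\ge1$ be integers. Each offer $f$ has a set $I_f$ of periods, the union of at most $r-1$ intervals, such that*

*(a) if $f$ is among the first $(r-1)q$ offers in period $\tau$, then $\tau\in I_f$;*

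*(b) if $\tau\in I_f$, then $f$ is among the first $rq$ offers in period $\tau$.*

*Proof.* Among the offers ranked ahead of $f$ in period $\tau$, let $u(\tau)$ count those numbered below $f$, and let $v(\tau)$ count those numbered above $f$. By Lemma 4, $u$ is non-increasing and $v$ is non-decreasing. Hence

$$\{\tau:\ u(\tau)<sq,\ \ v(\tau)<(r-s)q\}$$

is an interval for each $s=1,\dots,r-1$. Let $I_f$ be the union of these intervals. Part (b) is immediate.

For (a), suppose $u(\tau)+v(\tau)<(r-1)q$ and take $s=\lfloor u(\tau)/q\rfloor+1\le r-1$. Then $(s-1)q\le u(\tau)<sq$, which gives $v(\tau)<(r-s)q$. □

We also need a standard fact about intervals.

**Lemma 6.** *If a family of intervals covers every point of a finite ordered set at least $q$ times, then it contains $q$ disjoint subfamilies that each cover the set.*

*Proof.* Scan the points from left to right. Whenever a subfamily does not cover the current point, give it an unused interval containing that point. In each of the other $q-1$ subfamilies, only the most recently added interval can contain the point. So an unused interval exists. □

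**Theorem 1.** *Every ELS game with one class satisfying Assumption 1 has a vector in the $1/2$-core, and one can be computed in polynomial time.*

*Proof.* Apply Lemma 2 with $m=2q$, and Lemma 5 with $r=2$. Each $I_f$ is an interval, and each period lies in at least $q$ of them. Lemma 6 gives disjoint sets $X_1,\dots,X_q\subseteq\Phi$ whose intervals each cover the horizon.

By Lemma 5(b), for every demand point $j$, each $X_s$ contains one of the first $m$ offers in the period of $j$. These $q$ offers are distinct, so $\sum_s\min_{f\in X_s}p_{fj}\le P_j$. Summing (3) over $X_1,\dots,X_q$ and using (4) gives $qF(N)\le2qL$. Lemma 1 completes the proof. □

We turn to tightness. A *survival curve* is a positive, non-increasing sequence $\sigma$ with $\sigma(0)=1$ whose ratios $\rho_a=\sigma(a+1)/\sigma(a)$ are non-increasing. It defines loss rates $\theta_{ts}=1-\rho_{s-t}$. These satisfy Assumption 1 and give $a_{t\tau}=1/\sigma(\tau-t)$ for $t\le\tau$.

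Call $\sigma$ *nearly geometric* if there are $\rho,\kappa>0$ with $\rho^a\le\sigma(a)\le\kappa\rho^a$ for all $a$. The Weibull curves $\exp(-\eta a^\beta)$ with $\eta>0$ and $\beta>1$ are survival curves that are not nearly geometric. So are the gamma survival curves with shape $\beta>1$, which are of order $a^{\beta-1}e^{-\eta a}$.

**Lemma 7.** *If a survival curve $\sigma$ is not nearly geometric, then for every $a\ge0$,*

$$\sup_{u,v\ge1}\frac{\sigma(a+u)\,\sigma(a+v)}{\sigma(a)\,\sigma(a+u+v)}=\infty.$$

*Proof.* The quotient equals $\prod_{s=a}^{a+u-1}\rho_s/\rho_{s+v}$. Let $\rho=\lim_s\rho_s$. If $\rho=0$, take $u=1$ and let $v\to\infty$.

If $\rho>0$, the quotient tends to $\sigma(a+u)/(\sigma(a)\rho^u)$ as $v\to\infty$. The sequence $\sigma(s)/\rho^s$ starts at 1 and is non-decreasing. It is unbounded because $\sigma$ is not nearly geometric. Now let $u\to\infty$. □

**Theorem 2.** *Fix a survival curve that is not nearly geometric. For every $n\ge3$ and $\alpha>\frac{n}{2(n-1)}$, there is an ELS game with $n$ retailers sharing this curve whose $\alpha$-core is empty. The game has setup cost 1 in every period, time-varying unit prices, no holding cost and no backlogging. In particular, the constant $1/2$ cannot be improved for this curve.*

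*Proof.* We construct $n$ ordering periods, each of which is expensive for exactly one retailer and almost free for the others.

Fix $M>1$. We choose periods $t_1<\dots<t_n=\tau_n<\dots<\tau_1$ from the inside out, starting with $t_n=\tau_n=0$. For $j=n-1,\dots,1$, let $a=\tau_{j+1}-t_{j+1}$ and choose $u,v$ for which the quotient in Lemma 7 is at least $M^2$. Put $t_j=t_{j+1}-u$ and $\tau_j=\tau_{j+1}+v$. Finally, shift time so that $t_1=1$, and let $T=\tau_1$.

For $\tau\ge t_n$ and $j<n$, define

$$Q_j(\tau)=\frac{\sigma(\tau-t_{j+1})}{\sigma(\tau-t_j)}.$$

This is non-decreasing in $\tau$, because the ratios $\rho_a$ are non-increasing. By construction, $Q_j(\tau_j)\ge M^2Q_j(\tau_{j+1})$. Set the unit prices

$$\gamma_{t_1}=1,\qquad\gamma_{t_{j+1}}=M\,Q_j(\tau_{j+1})\,\gamma_{t_j}.$$

Retailer $i$ has demand only in period $\tau_i$. Its cost per delivered unit from period $t_j$ is $\pi_{ij}=\gamma_{t_j}/\sigma(\tau_i-t_j)$. Hence

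$$\frac{\pi_{ij}}{\pi_{i,j+1}}=\frac{Q_j(\tau_i)}{M\,Q_j(\tau_{j+1})}.$$

If $j<i$, then $\tau_i\le\tau_{j+1}$ and this ratio is at most $1/M$. If $j\ge i$, then $\tau_i\ge\tau_j$ and it is at least $M$. It follows that $\pi_{ij}\le\pi_{ii}/M$ for all $j\ne i$.

Give retailer $i$ the demand $d_i=2/\pi_{ii}$. In all remaining periods, set the unit price to $2/\min_id_i$. Lemma 3 applies with $R_i=\{t_j:j\ne i\}$, $z=n-1$, $W=2$ and $\epsilon=2/M$. Every stable $l$ therefore satisfies

$$\frac{l(N)}{F(N)}\le\frac{n}{2(n-1)}+\frac nM,$$

which is below $\alpha$ for large $M$. □

**Remark 1.** Suppose there is no backlogging and holding costs do not depend on age. A geometric survival curve can then be removed by changing the unit of stock in each period, so the core is non-empty by [2]. Within the Weibull family, the worst-case fraction thus drops from 1 at $\beta=1$ to $1/2$ at every $\beta>1$. The examples that approach $1/2$ use long horizons and widely spread prices and demands.

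**Remark 2.** The LP of [2] has one variable for each interval of periods served by a single order. It remains exact with aging, if the ordering period may lie outside the interval. To see this, replace the orders of an optimal plan by supporting offers, and serve each period by its first-ranked offer. The cost does not increase, and by Lemma 4 each offer serves an interval. The constraint matrix is an interval matrix, so the LP has an integral optimum. Theorem 2 shows that this exactness does not imply stability.

## 5 Games with Non-Uniform Holding Costs

We now allow any number of classes, but no losses. Thus $w_{tj}=d_j$. We use the following theorem of Asinowski et al. [1, Corollary 4.1].

**Proposition 1 ([1]).** *Every finite set of points in the plane with distinct first coordinates and distinct second coordinates can be colored with $q$ colors so that every set $[x_1,x_2]\times(-\infty,y]$ containing at least $3q-2$ of the points contains all colors.*

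The price of an offer is the sum of a purchase cost and an inventory cost. The next proof filters on both terms at once, in the manner of Lin and Vitter [12].

**Theorem 3.** *Every ELS game without losses that satisfies Assumption 1 has a vector in the $1/4$-core, and one can be computed in polynomial time.*

*Proof.* Apply Lemma 2 with $m=4q$. Represent each offer $f$ by the point $(t_f,\gamma_f)$, breaking ties in each coordinate arbitrarily. Let $X_1,\dots,X_q$ be the color classes given by Proposition 1.

Fix a demand point $j$ and put $\lambda=P_j/q$. For $0\le u\le\lambda$, define

$$R(u)=\{f\in\Phi:\ \gamma_fd_j\le u,\ \ H_{t_fj}\le\lambda-u\}.$$

As a function of $t$, the cost $H_{tj}$ is non-increasing up to the period of $j$ and non-decreasing afterwards. So the second condition restricts $t_f$ to an interval, and Proposition 1 applies to $R(u)$.

We claim that some $R(u)$ contains at least $3q$ offers. This is clear if $\lambda=0$. Otherwise, choose $u$ uniformly in $[0,\lambda]$. An offer $f$ lies outside $R(u)$ with probability at most

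$$\frac{\gamma_fd_j}{\lambda}+\frac{H_{t_fj}}{\lambda}=\frac{p_{fj}}{\lambda}.$$

Among the $4q$ cheapest offers for $j$, the expected number outside $R(u)$ is thus at most $P_j/\lambda=q$. This proves the claim.

Every color class therefore contains an offer with $p_{fj}\le\lambda$, so $\sum_s\min_{f\in X_s}p_{fj}\le P_j$. By (3) and (4), $qF(N)\le4qL$. Now apply Lemma 1. □

For the opposite bound, let

$$\alpha_0=1-\Big(1-\frac1e\Big)\exp\Big(\frac1{e-1}-1\Big)=0.5838\ldots$$

Suppose that points are inserted one at a time on a line. An *$m$-window* is a set of $m$ points that are consecutive at some moment.

**Lemma 8.** *For every $\alpha>\alpha_0$ and all sufficiently large $m$, there is a finite insertion sequence with positive weights such that $K/m<\alpha W$. Here $K$ is the total weight, and $W$ is the least weight of a set meeting all $m$-windows.*

The proof is in the appendix. The sequence consists of a fixed block, a slow stream of points entering on its left, and a fast stream entering on its right. A set that avoids the block must either use the slow stream often or pay for each long gap in it through the fast stream.

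**Theorem 4.** *For every $\alpha>\alpha_0$, there is an ELS game without losses whose $\alpha$-core is empty. The game has time-varying setup costs and unit prices, no backlogging, and linear holding costs that depend on the retailer and the period but not on age.*

*Proof.* Take the sequence of Lemma 8. Its points, in their final left-to-right order, are the periods. If point $t$ is the $y_t$-th to be inserted, give period $t$ the unit price $M^{y_t}$, where $M>1$. Its setup cost is the weight of the point.

Each $m$-window has the form $R=\{t:\ t_0\le t\le\tau,\ y_t\le y\}$. For each window, create a retailer with demand $d=WM^{-y-1}$ in period $\tau$. Its unit holding cost is $W/d$ at the end of period $t_0-1$, if $t_0>1$, and zero at all other times.

Apart from setups, serving this retailer costs at most $W/M$ from a period in $R$ and at least $W$ from any other period. By Lemma 3, $F(N)\ge W$ and every stable $l$ has $l(N)\le K/m+nW/M$. This is less than $\alpha W$ for large $M$. □

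**Remark 3.** Let $m(q)$ be the least number that can replace $3q-2$ in Proposition 1. Plot each point of Lemma 8 by position and insertion time, with $m=m(q)\ge q$. Each color class meets all windows, so $W\le K/q$. Hence $\liminf_q m(q)/q\ge1/\alpha_0>1.712$, compared with $1.677$ in [1].

## 6 Games with Non-Uniform Spoilage

When retailers also differ in their loss rates, no constant fraction can be guaranteed. Let $\alpha_k$ be the supremum of all $\alpha$ such that every ELS game with at most $k$ classes, each satisfying Assumption 1, has a non-empty $\alpha$-core. Section 4 shows that $\alpha_1=1/2$.

The next proof samples offers and then repairs each class separately. As in quasi-uniform sampling [17], it bounds the probability that any given offer is selected.

**Theorem 5.** *As $k\to\infty$, we have $\alpha_k=(1+o(1))/\ln k$, and the vector of Lemma 1 attains this guarantee. The upper bound on $\alpha_k$ holds even with unit setup costs, no holding costs, and loss rates that depend only on the retailer and the period.*

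*Proof.* **The guarantee.** Fix an integer $r\ge3$. Apply Lemma 2 with $m=rq$, taking $q$ so large that

$$\mu=\frac{\ln(kr)}{(r-2)q}\le1.$$

Let $X_0$ contain each offer independently with probability $\mu$.

Consider one class and its sets $I_f$ from Lemma 5. Call the maximal intervals of $I_f$ the *pieces* of $f$. Each offer has at most $r-1$ pieces. Each period $\tau$ lies in at least $(r-1)q$ pieces, all belonging to different offers. Let $E(\tau)$ consist of the $q$ pieces containing $\tau$ that end earliest, with ties broken in advance.

Let $U$ be the set of periods lying in no piece of an offer in $X_0$. Call a piece *needed* if it belongs to $E(\tau)$ for some $\tau\in U$. By Lemma 6, the needed pieces contain $q$ disjoint covers of $U$. Choose one uniformly at random and add its offers. Let $X$ be the union of $X_0$ and the offers added for all classes.

Fix a piece $I$ that belongs to some $E(\tau)$, and let $\tau_0$ be the earliest such period. At least $(r-2)q$ pieces contain $\tau_0$ and are not in $E(\tau_0)$. Each ends no earlier than $I$, so each contains every $\tau$ with $I\in E(\tau)$. Thus $I$ is needed only if $X_0$ misses all their offers. This has probability at most $(1-\mu)^{(r-2)q}\le1/(kr)$. Consequently, for every offer $f$,

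$$\Pr(f\in X)\le\mu+k(r-1)\cdot\frac1{kr}\cdot\frac1q\le\mu+\frac1q.$$

By Lemma 5(b), $X$ always contains one of the first $m$ offers for each demand point $j$. The expectation of $\min_{f\in X}p_{fj}$ is therefore at most $(\mu+1/q)P_j$. Taking expectations in (3) and using (4),

$$F(N)\le\Big(\frac r{r-2}\ln(kr)+r\Big)L.$$

For $k\ge2$, the choice $r=\lceil\sqrt{\ln k}\,\rceil+2$ makes this factor $\ln k+O(\sqrt{\ln k})$.

**The example.** We start from the usual random set cover instance. Fix $\eta\in(0,1)$ and put

$$\lambda=\lceil\ln k\rceil,\qquad T=\lambda^4+1,\qquad \nu=\lfloor(1-\eta)\lambda\ln k\rfloor.$$

Let $R_1,\dots,R_k$ be independent uniform subsets of $\{1,\dots,T-1\}$ of size $\lambda^3$. A fixed set of $\nu$ of these periods misses $R_i$ with probability at least

$$\Big(1-\frac{\lambda^3}{\lambda^4-\nu}\Big)^{\nu}=k^{-(1-\eta)+o(1)}.$$

It therefore meets every $R_i$ with probability at most $\exp(-k^{\eta-o(1)})$. There are only $\exp(O(\lambda^2\ln\lambda))$ such sets. For large $k$, we can thus fix the $R_i$ so that the smallest set meeting them all has size $W>(1-\eta)\lambda\ln k$.

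Let every setup cost be 1, and let $M>1$. The unit price is $M^t$ in period $t<T$ and $M^{T+1}$ in period $T$. Each of the $k$ retailers has demand $WM^{-T-1}$ in period $T$. Put $a^i_T=1$, and for $t<T$ put

$$a^i_t=\begin{cases}M^{T-t},&t\in R_i,\\ M^{T-t+1},&t\notin R_i.\end{cases}$$

This sequence is non-increasing in $t$. Hence $\theta^i_{ts}=1-a^i_{s+1}/a^i_s$ defines valid loss rates for retailer $i$, under which $a_{tT}=a^i_t$.

Serving retailer $i$ has variable cost $W/M$ from a period in $R_i$ and $W$ from any other. By Lemma 3, every stable $l$ satisfies $l(N)/F(N)\le\lambda/W+k/M$. Letting $M\to\infty$ gives $\alpha_k\le1/((1-\eta)\ln k)$ for all large $k$. Since $\eta$ is arbitrary, the theorem follows. □

## 7 Conclusion

The core theorem of Chen and Zhang fails under a common shelf life, and it fails with two constant holding rates. Under Assumption 1, the worst-case fraction of cost that can be allocated stably is exactly $1/2$ for a common perishable product, and asymptotically $1/\ln k$ for $k$ classes with their own spoilage.

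For non-uniform holding costs without spoilage, we have not determined the exact constant, which lies between $1/4$ and $\alpha_0$. The exact constants for a fixed common shelf life and for time-invariant ordering costs also remain open. All our examples use prices that vary over time.

## Appendix

### Proof of Lemma 8

A block between two streams of points appears in [1, Section 5], where the streams advance at the same speed. We run them at very different speeds and attach weights.

Put

$$x=\exp\Big(\frac1{e-1}-1\Big),\qquad Y=\lceil xm\rceil,\qquad A=m+1-Y,\qquad V=\frac{em}Y,$$

and let $D$ be a large integer. First insert a *block* of $A$ points. Then repeat the following two operations $D$ times:

1. Insert one *left point* immediately to the left of the block.
2. Insert $D$ *right points*, one after another, each immediately to the right of the block. These form a *round*.

Each left point has weight $(e-2)m/D$, and each right point has weight $m/D^2$. A block point with $u$ block points to its left and $v=A-1-u$ to its right has weight

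$$V-\frac{(e-2)m}{m-u}-\frac m{m-v}.\tag{5}$$

Both $m-u$ and $m-v$ are at least $Y$, so this weight is at least $m/Y$.

Let $X$ meet all $m$-windows. We show that its weight is at least $V-o(1)$ as $D\to\infty$ with $m$ fixed, uniformly in $X$.

Suppose that, when a round starts, the $s$ consecutive points ending at the right end of the block all lie outside $X$, where $0\le s<m$. Any $m-s$ successively inserted points of the round form a window with them. So $X$ contains at least $\lfloor D/(m-s)\rfloor$ points of the round, of total weight at least

$$\frac m{D(m-s)}-\frac m{D^2}.\tag{6}$$

Over all $D$ rounds, the terms $m/D^2$ add up to $o(1)$.

**Case 1: $X$ meets the block.** Let the leftmost block point in $X$ have $u$ block points to its left and $v$ to its right. Any $m-u$ successive left points form a window with the first $u$ block points. Hence the left points in $X$ weigh at least $(e-2)m/(m-u)-o(1)$. Together with (5), this accounts for weight

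$$V-\frac m{m-v}-o(1).$$

If $X$ contains a second block point, that point weighs at least $m/Y\ge m/(m-v)$. Otherwise, (6) applies to every round with $s=v$, and the right points in $X$ weigh at least $m/(m-v)-o(1)$. Either way the total is at least $V-o(1)$.

**Case 2: $X$ avoids the block.** Any $m-A=Y-1$ successive left points form a window with the block, so they include a point of $X$. Discard the left points inserted before the first one in $X$; there are fewer than $Y$ of them. Cut the rest, in order of insertion, into *runs*, starting a new run at each point of $X$. Every run has length $g\le Y-1$.

Number the points of a run $i=0,\dots,g-1$. In the round that follows point $i$, the bound (6) applies with $s=A+i$, that is, with $m-s=Y-1-i$. Apart from the terms $m/D^2$, the run and its rounds contribute at least

$$\frac mD\Big(e-2+\sum_{i=0}^{g-1}\frac1{Y-1-i}\Big)\ \ge\ \frac mD\Big(e-2-\ln\Big(1-\frac gY\Big)\Big)\ \ge\ \frac mD\cdot\frac{eg}Y=\frac{Vg}D.$$

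The second inequality is $\ln z\le ez-2$ at $z=1-g/Y$. The run lengths add up to at least $D-Y$, so the total is again at least $V-o(1)$.

Thus $W\ge V-o(1)$ as $D\to\infty$. The total weight $K$ does not depend on $D$, and summing the weights gives

$$\frac Km=\frac{AV}m+(e-1)\Big(1-\sum_{y=Y}^m\frac1y\Big).$$

Since $1+\ln x=1/(e-1)$,

$$\lim_{m\to\infty}\frac K{mV}=1-x+\frac{e-1}e\,x\,(1+\ln x)=1-x+\frac xe=\alpha_0.$$

For $\alpha>\alpha_0$ and every sufficiently large $m$, we therefore have $K/m<\alpha V$. Taking $D$ large enough gives $K/m<\alpha W$. □
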